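# Zero Crossings and Optimal Rates for Integrated Powers of a Derivative

Claude

*Autonomous unpublished manuscript*

Let $f$ be an unknown function on $[0,1]$ of Hölder smoothness $p$, and let $\Lambda(f)=\int_0^1|f^{(m)}|^q$ with $1\le m<p$. For $q=2$, Goldstein and Messer showed that boundary conditions and enough smoothness make $\Lambda$ estimable at rate $n^{-1/2}$. We determine how far this extends to powers $q\ge1$ that are not even integers. If $q\le m+1/2$, no estimator attains $n^{-1/2}$, however large $p$ is, even when $f$ is known to be constant near the endpoints. The cause is a zero of $f^{(m)}$, which acts like the evaluation of a derivative of the possibly fractional order $m-q$.

For all such $m$, $p$ and non-even $q$ we find the optimal rate, logarithms included, both with and without the condition $f^{(m)}(0)=f^{(m)}(1)=0$. With it, $n^{-1/2}$ is attainable exactly when $q>m+1/2$, $p\ge 2m+1/4$ and $(q-1)(p-m)\ge m+1/2$. These rates hold in Gaussian white noise, in Gaussian regression with uniform random design, and for densities bounded away from zero.

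*Key words and phrases.* Nonparametric functionals, Sobolev seminorms, minimax lower bounds, plug-in estimators.

## 1. Introduction

In regression and density estimation, the roughness of an unknown function $f$ on $[0,1]$ is commonly measured by

$$\Lambda(f)=\int_0^1|f^{(m)}|^q. \tag{1.1}$$

The case $q=2$ occurs in bandwidth selection, and $m=q=1$ gives the total variation. Suppose that $f$ has $p$ bounded derivatives, and put $k=p-m$.

Goldstein and Messer (1992) classify a functional by its derivative. Under smoothness and nondegeneracy conditions, a *smooth* functional, whose derivative has a bounded weight function, has optimal rate $n^{-1/2}$. An *atomic* functional of index $r$, whose derivative evaluates an $r$th derivative at a point, has optimal rate $n^{-(p-r)/(2p+1)}$.

Their Example 2 introduces (1.1) for all $q\ge2$ and then specializes to even $q$. For $q=2$ the atoms lie at the endpoints. Each further pair of boundary conditions removes one order, and $m$ pairs give the rate $n^{-1/2}$ when $p\ge2m+1$. We ask whether boundary conditions can do the same for other powers, and what the optimal rate is if they cannot.

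Write $\phi(t)=|t|^q$ and $u=f^{(m)}$. The derivative of $\Lambda$ at $f$ is

$$T_f(g)=\int_0^1\phi'(u)\,g^{(m)}. \tag{1.2}$$

Suppose that $u$ has a simple zero at an interior point. A bump of width $b=n^{-1/(2p+1)}$ and height $b^p$ placed there cannot be detected reliably. Unless $\phi$ is a polynomial, it can change $\Lambda$ by order $b^{k+q}$. This is the atomic rate with $r=m-q$.

For odd $q\le m$, the zero is indeed an atom of that index, at an unknown place. For noninteger $q$ the index is fractional, which the classification does not provide for. The effect exceeds $n^{-1/2}$ when $q<m+1/2$, and at $q=m+1/2$ all scales contribute equally. Accordingly, let

$$z_n(\kappa)=\begin{cases}n^{-(k+\kappa)/(2p+1)},&\kappa<m+1/2,\\ (\log n/n)^{1/2},&\kappa=m+1/2,\\ n^{-1/2},&\kappa>m+1/2.\end{cases}$$

For $1\le m<p$ and $q\ge1$ not an even integer, we prove that the optimal rate in the models of Section 2 is

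$$r_n=z_n(\kappa)+n^{-4k/(4p+1)}+\ell_n,\qquad \ell_n=\Big(\frac{\log n}{n}\Big)^{qk/(2p+1)}(\log n)^{-q}. \tag{1.3}$$

Here $\kappa=1$ without boundary conditions, and $\kappa=q$ when $u(0)=u(1)=0$. Requiring higher derivatives to vanish at the endpoints gains nothing more.

The main new features are the term $z_n(q)$ and the fact that it can be matched uniformly in $f$. There are two difficulties in matching it. First, $u$ may have many zeros, and they may be multiple or clustered. Second, the quadratic part of $\Lambda$ calls for a bandwidth much smaller than $b$, at which the singular linear part can have too much variance. We use separate bandwidths for the two parts. Proposition 3.2 bounds the resulting bias for every configuration of zeros.

Bickel and Ritov (1988) obtained the rate $n^{-1/2}+n^{-4k/(4p+1)}$ for $q=2$. Birgé and Massart (1995) and Laurent (1997) treat more general integrands that are sufficiently differentiable. The middle term of (1.3) and its lower bound come from that work.

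Lepski, Nemirovski and Spokoiny (1999) study non-even norms for $m=0$. Han, Jiao and Mukherjee (2020) find the exact rate for those norms over Nikolskii–Besov balls with finite integrability index, and Goldenshluger and Lepski (2020) give lower bounds for densities. When $m=0$ the weight in (1.2) is bounded, so the effect described above is absent. Our term $\ell_n$ is the analogue of their rates and arises where $u$ is small on a whole interval. From the first of these papers we take moment matching [see also Cai and Low (2011)] and the unbiased estimation of a band-limited approximation to $\phi$. To reach the logarithmic factor in $\ell_n$ we add extrapolation across kernels, in the spirit of Schucany and Sommers (1977).

Chen and Gao (2025) obtain rates slower than $n^{-1/2}$ for integrals over submanifolds, whose derivatives are also carried by thin sets. In analysis, the limit $\alpha+1/r$ on the $L^r$ smoothness of $|u|^\alpha$ is known from the theory of composition operators; see Bourdaud and Meyer (1991), Kateb (2003) and the related inequalities of Ghisi and Gobbino (2013). We prove the variant we need directly, with a local rescaling of the kind used by Fefferman and Phong (1978).

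Section 2 fixes the models and function classes, and Section 3 studies the derivative (1.2). The results are stated in Section 4, illustrated in Section 5 and proved in Section 6. The Appendix treats the kernel, the endpoints and the passage between models.

## 2. Notation and model assumptions

Throughout, $m\ge1$ is an integer, $p>m$ is real, and $q\ge1$ is not an even integer. For odd $q$ we read $\phi^{(q)}$ as $q!\operatorname{sgn}$. If $l$ is the largest integer less than $p$, put

$$\|f\|_{C^p}=\sum_{i\le l}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(l)}(x)-f^{(l)}(y)|}{|x-y|^{p-l}}.$$

Let $\mathscr W_p$ be the set of functions on $I=[0,1]$ with $\|f\|_{C^p}\le M$, where $M>1$. Let $\mathscr V$ consist of the functions $1+g$ with $g\in C^\infty(I)$, $\int g=0$ and $\|g\|_{C^p}\le c_0$. Let $\mathscr V^\circ$ be the subset for which $g$ has compact support in $(0,1)$.

**Definition 2.1.** A class $\mathscr W\subseteq\mathscr W_p$ is *free* if it contains $\mathscr V$ for some $c_0>0$. It is *pinned* if it contains $\mathscr V^\circ$ for some $c_0>0$ and all its members satisfy $f^{(m)}(0)=f^{(m)}(1)=0$. Put $\iota=0$ in the free case, $\iota=1$ in the pinned case, and $\kappa=1+\iota(q-1)$.

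The unrestricted class of Goldstein and Messer is free. The classes $\mathscr W^{m+1},\dots,\mathscr W^{2m}$ of their Example 2 are pinned.

**Assumption 2.2.** *The function $f$ lies in a free or pinned class $\mathscr W$, and the data follow one of three models.*

1. *White noise: $dY=f\,dx+n^{-1/2}dW$ on $I$.*
2. *Regression: $n$ independent pairs $(X_i,f(X_i)+\xi_i)$, with $X_i$ uniform on $I$ and $\xi_i$ standard normal and independent of $X_i$.*
3. *Density estimation: $n$ independent draws from $f$, where $\mathscr W$ consists of densities bounded below by a fixed positive constant.*

Estimators may be randomized. As in Stone (1980), a rate $r_n$ is *achievable* if some estimators satisfy $\hat\Lambda-\Lambda(f)=O_P(r_n)$ uniformly on $\mathscr W$. We call $r_n$ a *lower bound* if, for some $c>0$,

$$\liminf_n\ \inf_{\hat\Lambda}\ \sup_{f\in\mathscr W}P_f\big(|\hat\Lambda-\Lambda(f)|>cr_n\big)>0.$$

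(Stone asks for this at every $c$.) A rate with both properties is *optimal*.

Constants $C$ and $c$ are positive and do not depend on $n$ or $f$, and $n$ is taken large. Put $\bar q=\min(q,2)$ and

$$\varepsilon=n^{-1/2},\qquad b=n^{-1/(2p+1)},\qquad b_*=n^{-2/(4p+1)}=b^{1+1/(4p+1)}.$$

A bandwidth $h$ is *moderate* if $h/b$ and $b/h$ are bounded by a fixed power of $\log n$. Define

$$z(h)=\varepsilon\Big(\sum_{1\le2^i\le1/h}4^{i(m+1/2-\kappa)}\Big)^{1/2},\qquad \tau_n=\begin{cases}b^{kq+1/4},&q<2,\\ b_*^{2k},&q>2.\end{cases}$$

Since $\varepsilon=b^{k+m+1/2}$, we have $z(b)\asymp z_n(\kappa)\ge b^{k+\kappa}$. Since $2k/(4p+1)<1/2$,

$$b^{k\bar q+1/2}(\log n)^C=O(\tau_n)\quad\text{for every }C. \tag{2.1}$$

By Appendix A.2, $f$ extends linearly, with bounded $C^p$ norm, to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z\supset I$. We keep the names $f$ and $u=f^{(m)}$ for the extensions. With the kernel $K$ of Appendix A.1, write $u_h=K_hu$ for the convolution of $u$ with $h^{-1}K(\cdot/h)$. Let $\mathcal T_N$ denote the trigonometric polynomials of degree at most $N$. Then

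$$u_h\in\mathcal T_{1/h},\qquad u-u_h\perp\mathcal T_{1/(2h)},\qquad\|u-u_h\|_\infty\le Ch^k,\qquad\|u_h\|_{C^k}\le C. \tag{2.2}$$

## 3. Regularity of the derivative of the functional

### 3.1. Near-zeros

For $U\in C^k(\mathbb T)$ and $0<t\le1$, let

$$\Omega_t(x)=t^k+\sum_{1\le i<k}|U^{(i)}(x)|\,t^i.$$

This controls the oscillation of $U$ within distance $t$ of $x$. Our first proposition bounds the total contribution of the points where $|U|$ is not much larger than that oscillation.

**Proposition 3.1.** *If $\|U\|_{C^k}\le M'$ and $\gamma\ge0$, then*

$$\int_{\mathbb T}\Omega_t^\gamma\,\min(1,\Omega_t/|U|)^2\le C\,(t^{\gamma+1}+t^{k\gamma}),$$

*where $C$ depends only on $k$, $\gamma$ and $M'$.*

**Proof.** If $k\le1$, then $\Omega_t=t^k$ and the claim is immediate. Let $k>1$. We first show that

$$\int\Omega_t^\gamma\,\mathbf 1(|U|\le\Omega_t)\le Ct^{\min(\gamma+1,k\gamma)}. \tag{3.1}$$

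The function $\rho(x)=\max_{0\le i<k}|U^{(i)}(x)|^{1/(k-i)}$ is continuous and bounded. Where $\rho<t$ we have $\Omega_t\le Ct^k$, which suffices.

Fix $x_0$ with $\rho=\rho(x_0)\ge t$, and put $v(y)=\rho^{-k}U(x_0+\rho y)$. Then $|v^{(i)}(0)|\le1$ for $i<k$, with equality for some $i=j$. The top Hölder seminorm of $v$ is at most $M'$. Hence, on an interval $[-c,c]$ with $c=c(k,M')\le1$, all $|v^{(i)}|\le2$ and $|v^{(j)}|\ge1/2$.

Let $Z$ consist of $\pm c$ and the zeros of $v,\dots,v^{(j-1)}$ in this interval. By Rolle's theorem, $Z$ has at most $2+j(j+1)/2$ points. Let $d(y)$ be the distance to $Z$. We claim that on $[-c,c]\setminus Z$,

$$|v^{(i+1)}|\le C|v^{(i)}|/d,\qquad0\le i<j. \tag{3.2}$$

Call a function *steady* if its absolute values at $y$ and $y'$ are within a constant factor whenever $|y-y'|\le d(y)/2$. The function $v^{(j)}$ is steady. Suppose that $v^{(i+1)}$ is steady, and move from $y$ a distance $d(y)/2$ in the direction in which $|v^{(i)}|$ decreases. Neither $v^{(i)}$ nor $v^{(i+1)}$ changes sign on the way, so $d(y)|v^{(i+1)}(y)|\le C|v^{(i)}(y)|$. Integrating this bound on the logarithmic derivative shows that $v^{(i)}$ is steady. Downward induction gives (3.2).

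Iterating (3.2), and using $|v^{(i)}|\le4|v^{(j)}|$ for $i>j$, we get $|v^{(i)}|\le Cd^{-i}|v|$ for all $i<k$. Likewise $1\le Cd^{-k}|v|$. Thus, with $s=t/\rho\le1$,

$$\rho^{-k}\Omega_t(x_0+\rho y)=s^k+\sum_{1\le i<k}|v^{(i)}(y)|s^i\le C|v(y)|\,\frac{s}{d(y)}\qquad\text{if }d(y)\ge s.$$

So $|U|\le\Omega_t$ forces $d\le Cs$. Within $(x_0-c\rho,x_0+c\rho)$, the set $\{|U|\le\Omega_t\}$ therefore has measure at most $Ct$. Also $\Omega_t\le C\rho^{k-1}t$ there. Since $t\le\rho\le C$, this interval contributes at most

$$C\rho\cdot\rho^{(k-1)\gamma-1}t^{\gamma+1}\le C\rho\,(t^{\gamma+1}+t^{k\gamma}).$$

Cover the compact set $\{x\in[0,2\pi]:\rho(x)\ge t\}$ by finitely many such intervals, with no point in more than two. Their lengths have bounded sum, which proves (3.1).

Next let $i\ge1$ with $2^it\le1$, and consider the set where $2^{i-1}\Omega_t<|U|\le2^i\Omega_t$. Because $2^i\Omega_t\le\Omega_{2^it}$, inequality (3.1) at scale $2^it$ bounds its contribution to the integral in the proposition by

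$$C4^{-i}2^{-i\gamma}(2^it)^{\min(\gamma+1,k\gamma)}\le C2^{-i}t^{\min(\gamma+1,k\gamma)}.$$

These bounds are summable. On the remaining set, $\Omega_t/|U|\le2t$ and $\Omega_t\le Ct$, so it contributes at most $Ct^{\gamma+2}$. □

### 3.2. Trigonometric approximation

Put $D=2\lceil q\rceil+4$.

**Proposition 3.2.** *Let $j=1$, or let $j=2$ and $q>2$. Put $\psi=\phi^{(j)}$ and $\alpha=q-j$. For $f\in\mathscr W$ and $0<h\le1$ there is $P\in\mathcal T_{D/h}$ with $\|P\|_\infty\le C$ and*

$$\|\mathbf 1_I\psi(u_h)-P\|_r\le C\,(h^{\iota\alpha+1/r}+h^{k\alpha}),\qquad r=1,2.$$

The bound has no term $h^k$. This is possible because $\psi$ is applied to $u_h$ and not to $u$.

**Proof.** If $\alpha=0$, take $P=0$. Otherwise put $U=u_h$, $L=\lceil\alpha\rceil+2$, $h'=h/(2L)$ and $P=K_{h'}(\mathbf 1_I\psi(U))$.

For $a\ne0$, let $Q_a$ be the Taylor polynomial of $\psi$ at $a$ of degree $L-1$. For all real $t$,

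$$|\psi(t)-Q_a(t)|\le C|a|^{\alpha-L}|t-a|^L.$$

Indeed, by homogeneity we may take $|a|=1$. Then Taylor's theorem covers $|t-a|\le1/2$, and a term-by-term bound covers the other $t$. Taylor's theorem also gives

$$|U(x-y)-U(x)|\le C\Omega_h(x)(1+|y|/h)^k. \tag{3.3}$$

Now $Q_a(U)\in\mathcal T_{L/h}$, so $K_{h'}$ reproduces it. If $|U(x)|>\Omega_h(x)$, take $a=U(x)$ to get

$$|K_{h'}\psi(U)(x)-\psi(U(x))|=|K_{h'}[(\psi-Q_a)(U)](x)|\le C|U(x)|^{\alpha-L}\Omega_h(x)^L.$$

If $|U(x)|\le\Omega_h(x)$, then (3.3) bounds both $K_{h'}\psi(U)(x)$ and $\psi(U(x))$ by $C\Omega_h(x)^\alpha$. In either case

$$|K_{h'}\psi(U)-\psi(U)|\le C\Omega_h^\alpha\min(1,\Omega_h/|U|)^2.$$

By Proposition 3.1 with $\gamma=r\alpha$, this has $L^r$ norm at most $C(h^{\alpha+1/r}+h^{k\alpha})$.

It remains to bound

$$\mathbf 1_I(x)K_{h'}\psi(U)(x)-P(x)=\int_{\mathbb R}\frac1{h'}K\Big(\frac{x-y}{h'}\Big)\{\mathbf 1_I(x)-\mathbf 1_I(y)\}\psi(U(y))\,dy, \tag{3.4}$$

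where $\mathbf 1_I$ is periodic. Let $d_I$ be the distance to the endpoints of $I$. The integrand vanishes unless $|x-y|\ge\max(d_I(x),d_I(y))$. In the pinned case $|U(y)|\le Ch^k+Cd_I(y)^{\min(k,1)}$, and in the free case $|U|\le C$. So wherever the integrand is nonzero,

$$|\psi(U(y))|\le C(h^{\iota\alpha}+h^{k\alpha})(1+|x-y|/h)^\alpha.$$

By the rapid decay of $K$, (3.4) is at most $C(h^{\iota\alpha}+h^{k\alpha})(1+d_I(x)/h)^{-2}$ in absolute value. The last factor has $L^r$ norm $O(h^{1/r})$. □

**Proposition 3.3.** *Let $f\in\mathscr W$ and $w=\mathbf 1_I\phi'(u)$.*

(a) *For $0<t\le1$ and $r=1,2$, the $L^r$ distance from $w$ to $\mathcal T_{D/t}$ is at most $C(t^{\kappa-1+1/r}+t^{k(\bar q-1)})$.*

(b) *Let $h$ be moderate, and let $A$ be a Fourier multiplier whose symbol is bounded by $C$ and vanishes for $|\xi|>C/h$. Then $\varepsilon\|(Aw)^{(m)}\|_2\le C(z(h)+\tau_n)$.*

**Proof.** Part (a) follows from Proposition 3.2 and $|\phi'(u)-\phi'(u_t)|\le Ct^{k(\bar q-1)}$.

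For (b), use (a) with $t=2^{-i}$ on the frequencies $D2^i<|\xi|\le D2^{i+1}$. Parseval's identity gives

$$\|(Aw)^{(m)}\|_2^2\le C\sum_{1\le2^i\le1/h}\big\{4^{i(m+1/2-\kappa)}+4^{i(m-k(\bar q-1))}\big\}.$$

The second terms sum to at most $C+Ch^{2k(\bar q-1)-2m}\log n$. Now use $z(h)\ge\varepsilon$ and (2.1). □

## 4. Statement of results

**Theorem 4.1.** *Let $1\le m<p$, let $q\ge1$ not be an even integer, and suppose that Assumption 2.2 holds. Then the optimal rate for estimating $\int_0^1|f^{(m)}|^q$ over $\mathscr W$ is the rate $r_n$ of (1.3), with $\kappa=q$ if $\mathscr W$ is pinned and $\kappa=1$ if $\mathscr W$ is free.*

Comparing each term of $r_n$ with $n^{-1/2}$ gives the following.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\mathscr W$ be pinned. Then $n^{-1/2}$ is achievable if and only if*

$$q>m+\tfrac12,\qquad p\ge2m+\tfrac14,\qquad(q-1)(p-m)\ge m+\tfrac12.$$

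**Remark.** The class $\mathscr V^\circ$ is itself pinned when $c_0$ is small. The lower bound with $\kappa=q$ therefore survives any boundary conditions that the constant function $1$ satisfies, including periodic ones. Moreover, the bound $z_n(q)$ is proved by perturbing one fixed $C^\infty$ function.

When $q>1$ and $p$ is large enough, a plug-in estimator without undersmoothing is optimal. Let $\mathcal E$ be the extension operator of Appendix A.2.

**Theorem 4.3.** *In the white noise case of Theorem 4.1, the kernel estimator $\hat f=K_b\mathcal EY$ satisfies*

$$\sup_{f\in\mathscr W}E|\Lambda(\hat f)-\Lambda(f)|\le C\{z_n(\kappa)+b^{k\bar q}\}.$$

*Hence $\Lambda(\hat f)$ achieves the optimal rate if $k(\bar q-1)\ge\min(\kappa,m+1/2)$.*

For regular functionals, it is known that a kernel of high order can replace undersmoothing; see Bickel and Ritov (2003) and Newey, Hsieh and Robins (2004).

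## 5. Examples

**Example 1** [$\Lambda(f)=\int|f'''|^3$]. Let $p\ge7$ be an integer, and let the derivatives of orders 3, 4 and 5 vanish at both endpoints. On this class Goldstein and Messer estimate $\int|f'''|^2$ at rate $n^{-1/2}$. For the third power, the optimal rate is $n^{-p/(2p+1)}$, the same as for the value of $f$ at a point.

**Example 2** [$\Lambda(f)=\int|f''|^q$, $2<q<4$]. Take a pinned class with $p\ge5$. The optimal rate is $n^{-(p-2+q)/(2p+1)}$ for $q<5/2$. It is $(\log n/n)^{1/2}$ for $q=5/2$, and $n^{-1/2}$ for $q>5/2$. All these integrands are twice continuously differentiable, as Proposition 3.7 of Goldstein and Messer requires. On their class $\mathscr W^4$ the rate at $q=2$ is $n^{-1/2}$, so the rate exponent is discontinuous in $q$.

**Example 3** [$\Lambda(f)=\int|f'|^q$, $1\le q<2$]. For the total variation, $q=1$, the optimal rate on free and pinned classes is

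$$n^{-(p-1)/(2p+1)}(\log n)^{-(p+2)/(2p+1)}.$$

For $1<q<3/2$ and a pinned class, the optimal rate is $\ell_n$ when $(q-1)(p-2)<1$. Otherwise a single zero crossing is the hardest case, and the rate is $n^{-(p-1+q)/(2p+1)}$.

## 6. Proofs

We work in white noise. Appendix A.3 transfers Theorem 4.1 to the other two models.

**Proof of Theorem 4.1.** *Lower bound.* We use the standard reduction to testing. Suppose that two priors on $\mathscr W$ give laws of the data within total variation distance $1/2$. Suppose also that, with probability tending to one, they place $\Lambda(f)$ in two sets at distance $3\Delta_n$. Then every estimator errs by more than $\Delta_n$ with probability at least $1/4-o(1)$ for some $f$. It suffices to treat the three terms of $r_n$ separately.

Below, $f_0=1+g_0$ is fixed with $\|g_0\|_{C^p}\le c_0/2$. We take $c$ small enough that all perturbed functions lie in $\mathscr V^\circ$, or in $\mathscr V$ for the endpoint construction.

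(i) *The term $z_n(\kappa)$.* Convexity gives $\Lambda(f_0+g)-\Lambda(f_0)\ge T_{f_0}(g)$. So we need only find $g$ with $n\|g\|_2^2\le1$ and $T_{f_0}(g)$ of order $z_n(\kappa)$.

In the pinned case choose $f_0\in\mathscr V^\circ$ with $f_0^{(m)}(x)=c_1(x-1/2)$ on $[1/4,3/4]$, where $c_1>0$. Since $\phi$ is not a polynomial, the distribution $\phi^{(m+1)}$ is not constant. Hence there is $\chi\in C_c^\infty(\mathbb R)$ with

$$\int\chi=0,\qquad\int\phi'\chi^{(m)}=1.$$

Put $\chi_t(x)=\chi((x-1/2)/t)$. Whenever $\chi_t$ is supported in $[1/4,3/4]$, homogeneity gives

$$T_{f_0}(\chi_t)=c_1^{q-1}t^{q-m}. \tag{6.1}$$

If $q<m+1/2$, take $g=cb^p\chi_b$, so that $T_{f_0}(g)\asymp b^{k+q}$. If $q>m+1/2$, take $g=c\varepsilon g_0$, so that $T_{f_0}(g)=cq\varepsilon\Lambda(f_0)$.

If $q=m+1/2$, then $\phi^{(m+1)}(t)$ is a nonzero multiple of $t^{-1/2}$ on $(1,2)$. We may therefore take $\chi$ supported there. With $J=\lfloor\log_2(1/b)\rfloor$, put

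$$g=c\,(nJ)^{-1/2}\sum_{j=3}^{J+2}2^{j/2}\chi_{2^{-j}}.$$

The supports are disjoint, so $n\|g\|_2^2\le Cc^2$. Also $\|g\|_{C^p}\le Cc\,n^{-1/2}2^{J(p+1/2)}\le Cc$. By (6.1), $T_{f_0}(g)\asymp(J/n)^{1/2}$.

In the free case choose $f_0\in\mathscr V$ with $f_0^{(m)}=c_1>0$ near $0$. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\int_0^\infty\chi=0$ and $\chi^{(m-1)}(0)=-1$. Then $g=cb^p\chi(\cdot/b)$ gives $T_{f_0}(g)=c\phi'(c_1)b^{k+1}$.

(ii) *The term $b_*^{2k}=n^{-4k/(4p+1)}$.* Now take a nonzero $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$, and put

$$g_\theta(x)=cN^{-p}\sum_{i=0}^{N-1}\theta_i\,\chi\big(2N(x-1/4)-i\big),\qquad|\theta_i|\le1.$$

In the family $f_0+g_\theta$, the data reduce by sufficiency to independent normal variables with means $\mu\theta_i$ and variance one. Here $\mu^2=c^2\|\chi\|_2^2\,nN^{-2p-1}/2$.

We may assume that $q>2$, since otherwise $b_*^{2k}=O(\ell_n)$. Choose $f_0\in\mathscr V^\circ$ with $f_0^{(m)}=c_1>0$ on $[1/4,3/4]$. Let $N=\lceil1/b_*\rceil$, and let the $\theta_i$ be independent random signs. The chi-square divergence of the mixture from the law under $f_0$ is

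$$\cosh(\mu^2)^N-1\le e^{N\mu^4/2}-1\le1.$$

Since $\int g_\theta^{(m)}=0$ and $\phi$ is strongly convex near $c_1$, the difference $\Lambda(f_0+g_\theta)-\Lambda(f_0)$ is at least a positive multiple of $N^{-2k}$.

(iii) *The term $\ell_n$.* Use the same family with $f_0=1$ and $N=\lceil(n/\log n)^{1/(2p+1)}\rceil$. Then $\mu^2\le\log n$ and, for a constant $c'>0$,

$$\Lambda(1+g_\theta)=c'N^{-kq}\cdot N^{-1}\sum_i|\theta_i|^q.$$

By Bernstein (1938), the uniform distance on $[-1,1]$ from $|t|^q$ to the polynomials of degree $L$ is at least $c_qL^{-q}$, with $c_q>0$. By Hahn–Banach duality there are two probability measures on $[-1,1]$ with the same first $L$ moments whose integrals of $|t|^q$ differ by at least $2c_qL^{-q}$. Take $L=\lceil10\log n\rceil$, and draw the $\theta_i$ independently from one measure or the other.

Expand the likelihood ratios with respect to the standard normal law in Hermite polynomials. This bounds the squared $L^1$ distance between the two laws of a single coordinate by

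$$4\sum_{j>L}\mu^{2j}/j!\le4\sum_{j>L}(e/10)^j\le Cn^{-10}.$$

So the distance between the $N$-fold products tends to zero. The average of the $|\theta_i|^q$ has standard deviation at most $N^{-1/2}=o(L^{-q})$. The values of $\Lambda$ are therefore separated by order $N^{-kq}L^{-q}\asymp\ell_n$.

*Achievability.* By Appendix A.2 we may assume that we observe four independent processes $dY_i=f\,dx+\sigma\,dW_i$ on $\mathbb T$, with $\sigma=C\varepsilon$.

Let $h$ be moderate, and put $\delta=h^k$ and $\phi_\delta=K_\delta\phi$. Let $A_1$ be a Fourier multiplier with real even symbol, bounded by 2 and vanishing for $|\xi|>1/h$, such that

$$\|A_1u-u\|_\infty\le C\delta\log n. \tag{6.2}$$

The basic choice is $A_1=K_h$. Put $A_2=K_{h/(2D)}-K_h$. Put $A_3=A_4=K_{b_*}-K_h$ if $q>2$, and $A_3=A_4=0$ if $q<2$. Then $|A_iu|\le C\delta$ for $i\ge2$. Define

$$V_i=(A_iY_i)^{(m)}=A_iu+Z_i.$$

The $Z_i$ are independent, centered, stationary Gaussian processes. Denote their covariance functions by $R_i$, and put $s^2=R_1(0)$.

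Let $G$ be the convolution of $\phi$ with the Schwartz function whose Fourier transform is $\hat K(\delta\omega)e^{s^2\omega^2/2}$. Then $EG^{(j)}(t+Z_1(x))=\phi_\delta^{(j)}(t)$ for all $j$ and $t$. Our basic estimator is

$$\hat F(A_1)=\int_I\big\{G(V_1)+G'(V_1)V_2+\tfrac12G''(V_1)V_3V_4\big\}.$$

Its mean is $\int_IH(A_1u,\dots,A_4u)$, where

$$H(y)=\phi_\delta(y_1)+\phi_\delta'(y_1)y_2+\tfrac12\phi_\delta''(y_1)y_3y_4.$$

**Lemma 6.1.** $|E\hat F(K_h)-\Lambda(f)|\le C(h^{k+\kappa}+\delta^q+\tau_n)$.

**Proof.** Put $U=u_h$, $e=u-U$, $e_2=u-u_{h/(2D)}$ and $e_3=u-u_{b_*}$. Expand $\phi(u)$ about $U$, and use Proposition A.1 to replace $\phi_\delta^{(j)}$ by $\phi^{(j)}$. This gives

$$\Lambda(f)-E\hat F(K_h)=\int_I\phi'(U)e_2+\frac12\int_I\phi''(U)(2ee_3-e_3^2)+O(\delta^{\min(q,3)}),$$

where the second integral is absent if $q<2$. When $q>2$ we have $\delta^3=O(\tau_n)$, because $2/(4p+1)<1$.

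Since $e_2\perp\mathcal T_{D/h}$, Proposition 3.2 bounds the first integral by

$$Ch^k(h^\kappa+h^{k(q-1)})=C(h^{k+\kappa}+\delta^q).$$

Now let $q>2$. The term in $e_3^2$ is $O(b_*^{2k})$. In the cross term, replace $\mathbf 1_I\phi''(U)$ by the polynomial $P$ of Proposition 3.2. The cost is at most

$$Ch^{2k}(h^{\kappa-\iota}+h^{k(q-2)})\le C(h^{k+\kappa}+\delta^q).$$

This inequality is clear if $k\ge\iota$. If $k<\iota=1$, it follows from $q-1\ge k(q-2)$.

Finally, write $e=(u_{4b_*}-U)+(u-u_{4b_*})$. The product $P\cdot(u_{4b_*}-U)$ has degree at most $D/h+1/(4b_*)\le1/(2b_*)$, so it is orthogonal to $e_3$. Hence $\int Pee_3=O(b_*^{2k})$. □

**Lemma 6.2.** *The standard deviation of $\hat F(A_1)$ is at most $C\{z(h)+\tau_n\exp(s^2/(2\delta^2))\}$.*

**Proof.** For a multi-index $\nu$, let $H_\nu=(\partial^\nu H)(A_1u,\dots,A_4u)$. Expand the integrand of $\hat F(A_1)$ in products of monic Hermite polynomials in the $Z_i(x)$. By Gaussian integration by parts the coefficients are $H_\nu(x)/\nu!$. Therefore

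$$\operatorname{Var}\hat F(A_1)=\sum_{\nu\ne0}\frac1{\nu!}\int_I\int_IH_\nu(x)H_\nu(x')\prod_iR_i(x-x')^{\nu_i}\,dx\,dx'. \tag{6.3}$$

By Proposition A.1, $|\phi_\delta^{(j)}|\le C\delta^{\bar q-j}$ on bounded sets, uniformly in $j\ge2$.

Suppose first that $\nu$ is the $i$th unit vector. Its term in (6.3) is the square of $\sigma\|(A_i[\mathbf 1_IH_\nu])^{(m)}\|_2$. For $i=1,2$, Proposition A.1 and (6.2) give

$$\|\mathbf 1_IH_\nu-w\|_\infty\le C\delta^{\bar q-1}\log n.$$

The contribution of $w$ is bounded by Proposition 3.3(b). That of the difference is at most $C\varepsilon h^{-m}\delta^{\bar q-1}\log n$, which is $O(\tau_n)$ by (2.1).

For $i=3,4$ we need only consider $q>2$, and then $|H_\nu|\le C\delta$. The contribution is at most $C\varepsilon b_*^{-m}\delta=Cb_*^{k+1/4}\delta$. This is $O(b_*^{2k})$, because $b^k=b_*^{k-k/(4p+2)}$ and $k/(4p+2)<1/4$.

Now let $|\nu|\ge2$. Then $|H_\nu|\le C\delta^{\bar q-|\nu|}$. Also $H_\nu=0$ unless $\nu_2,\nu_3,\nu_4\le1$ and $\nu_2+\nu_3+\nu_4\le2$. We can thus select two factors in the product in (6.3) so that all the others equal $R_1$. Apply the Cauchy–Schwarz inequality to those two, and bound each of the others by $s^2$. Since $\nu!\ge(|\nu|-2)!$, these terms sum to at most

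$$C\delta^{2\bar q-4}\max_i\|R_i\|_2^2\,\exp(s^2/\delta^2).$$

If the symbol of $A_i$ vanishes for $|\xi|>1/t$, Parseval's identity gives $\|R_i\|_2\le C\varepsilon^2t^{-2m-1/2}$. For $q>2$, take $t=b_*$ to get $\|R_i\|_2\le Cb_*^{2k}$. For $q<2$, take $t=h/(2D)$ to get $\delta^{q-2}\|R_i\|_2\le b^{kq+1/2}(\log n)^C$. Both bounds are $O(\tau_n)$. □

We now choose the estimator. Write $z_n=z_n(\kappa)$.

*Case 1: $b^{kq}=O(z_n+b_*^{2k})$.* Take $h=b$ and $A_1=K_b$. Then $s^2\le C\varepsilon^2b^{-2m-1}=C\delta^2$. The two lemmas give

$$E|\hat F(K_b)-\Lambda(f)|\le C(z_n+b^{kq}+\tau_n)\le Cr_n.$$

*Case 2: otherwise.* Comparing powers of $n$ shows that $q<2+2/(4p+1)<3$ and that, for some $c_2>0$,

$$z_n+\tau_n\le n^{-c_2}b^{kq}. \tag{6.4}$$

We use this margin to reduce the bias by extrapolation. Fix a small $\eta\in(0,1)$. Put $h_l=2^{-l}(\log n/n)^{1/(2p+1)}$, and let $J$ be the largest integer with $\lambda:=2^{Jk}\le\eta\log n$. Take $h=h_J$. This bandwidth is moderate, $\delta=h_0^k/\lambda$, and $\delta^q\asymp\ell_n$. Define

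$$B_\zeta=K_{h_0}+\sum_{l=1}^J\zeta^l(K_{h_l}-K_{h_{l-1}}),$$

so that $B_1=K_h$. Put $a=2^{k/2}$. By (2.2), for complex $\zeta$ with $|\zeta|\le a$,

$$\|B_\zeta u-B_0u\|_\infty\le C_1h_0^k=C_1\lambda\delta, \tag{6.5}$$

where $C_1$ does not depend on $\eta$.

Let $\zeta_0=2^{-m-1}$. For $0\le\zeta\le\zeta_0$, the choice $A_1=B_\zeta$ meets our requirements, including (6.2). Moreover,

$$s\le C\varepsilon\sum_{l\ge0}\zeta_0^lh_l^{-m-1/2}\le Ch_0^k(\log n)^{-1/2},\qquad\text{so}\qquad s^2/\delta^2\le C\eta^2\log n. \tag{6.6}$$

Put $L=\lceil C_1\lambda/\log a\rceil$ and $\zeta_i=i\zeta_0/L$ for $1\le i\le L$. The estimator is

$$\hat\Lambda=\sum_{i=1}^L\beta_i\hat F(B_{\zeta_i}),\qquad\beta_i=\prod_{j\ne i}\frac{1-\zeta_j}{\zeta_i-\zeta_j}.$$

We have $|\beta_i|\le(L/\zeta_0)^{L-1}/\{(i-1)!(L-i)!\}$, and hence $\sum|\beta_i|\le(2e/\zeta_0)^L$. By Lemma 6.2, (6.4) and (6.6), the standard deviation of $\hat\Lambda$ is at most

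$$n^{C_2\eta-c_2}(\log n)^C\,b^{kq},$$

with $C_2$ independent of $\eta$. For small $\eta$ this is $o(\ell_n)$.

For the bias, fix $x$ and consider the entire function

$$\Psi(\zeta)=H\big(B_\zeta u(x),A_2u(x),A_3u(x),A_4u(x)\big).$$

Expand $H$ in its first argument about $B_0u(x)$. The terms of order at most two form a polynomial in $\zeta$ of degree at most $2J<L$, on which the extrapolation is exact. For $j\ge3>q$, Proposition A.1 gives $|\partial_1^jH|\le C\delta^{q-j}$ at the point of expansion. By (6.5), the remainder $\Psi_0$ therefore satisfies $|\Psi_0|\le C\delta^qe^{C_1\lambda}$ on $|\zeta|\le a$.

With $\omega(\zeta)=\prod_j(\zeta-\zeta_j)$, the residue theorem gives

$$\Psi(1)-\sum_j\beta_j\Psi(\zeta_j)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=a}\frac{\omega(1)}{\omega(\zeta)}\,\frac{\Psi_0(\zeta)}{\zeta-1}\,d\zeta.$$

On the contour, $|\omega(1)/\omega(\zeta)|\le\prod_j(1-\zeta_j)/(a-\zeta_j)\le a^{-L}\le e^{-C_1\lambda}$. Integrating over $x$ gives $|E\hat\Lambda-E\hat F(K_h)|\le C\delta^q$. Lemma 6.1 and (6.4) now show that the bias is $O(\ell_n)$. □

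**Proof of Theorem 4.3.** At each point, $e=\hat f^{(m)}-u$ is Gaussian with mean and standard deviation $O(b^k)$. Also

$$|\phi(u+e)-\phi(u)-\phi'(u)e|\le C(|e|^{\bar q}+|e|^q).$$

So $\Lambda(\hat f)-\Lambda(f)$ differs from $\int we$ by $O(b^{k\bar q})$ in expected absolute value.

The mean of $\int we$ is $\int w(u_b-u)$. By (2.2) and Proposition 3.3(a), with $r=1$ and $t=2Db$, it is $O(b^{k+\kappa}+b^{k\bar q})$. The standard deviation is at most $C\varepsilon\|(K_bw)^{(m)}\|_2$. By Proposition 3.3(b) this is $O(z_n+\tau_n)$, and $\tau_n\le b^{k\bar q}$.

The last assertion holds because its condition gives $b^{k\bar q}=O(z_n)$. □

## Appendix

### A.1. The kernel

Fix a smooth even function $\hat K:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Its inverse Fourier transform $K$ is a Schwartz function with integral one, and all its moments of positive order vanish. The operator $K_h$ has symbol $\hat K(h\xi)$. These facts and Taylor's theorem give (2.2).

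**Proposition A.1.** *The function $\phi_\delta=K_\delta\phi$ is entire. On the real line, with $C$ independent of $j$ and $\delta$,*

$$|\phi_\delta^{(j)}-\phi^{(j)}|\le C\delta^{q-j}\quad(0\le j\le q),\qquad|\phi_\delta^{(j)}|\le C\delta^{q-j}\quad(j>q).$$

**Proof.** By homogeneity take $\delta=1$. With $l=\lfloor q\rfloor$, we have $|\phi^{(l)}(t)-\phi^{(l)}(t')|\le C|t-t'|^{q-l}$ for $t\ne t'$. Taylor's theorem and the vanishing moments give the first bound.

Since $\int K'=0$, the function $\phi_1^{(l+1)}=K'*\phi^{(l)}$ is bounded. Its spectrum lies in $[-1,1]$. By Bernstein's inequality all its derivatives obey the same bound. This gives the second estimate and shows that $\phi_1$ is entire. □

### A.2. Extension to the circle

We use the reflection of Hestenes (1941). Let $N=\lceil p\rceil$, and solve the Vandermonde system $\sum_{i=1}^N\gamma_i(-1/i)^j=1$, $0\le j<N$. Extend $f$ to $[-1,0)$ by $\sum_i\gamma_if(-x/i)$, and to $(1,2]$ in the same way. Then multiply by a smooth cutoff that equals 1 near $I$ and is supported in $(-1,2)$. The resulting linear map $\mathcal E$ is bounded from $C^p(I)$ to $C^p(\mathbb T)$ and from $L^2(I)$ to $L^2(\mathbb T)$.

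Define $\mathcal EY$ by $\langle\mathcal EY,g\rangle=\int\mathcal E^*g\,dY$. It has mean $\mathcal Ef$ and covariance operator $\varepsilon^2\mathcal E\mathcal E^*$. Four identical copies of it have a known joint covariance operator $\Sigma\le\sigma^2\mathrm{Id}$, where $\sigma=2\|\mathcal E\|\varepsilon$. Adding an independent centered Gaussian process with covariance $\sigma^2\mathrm{Id}-\Sigma$ produces the four independent observations used in Section 6.

### A.3. The other models

Two published results apply, because $\mathscr W$ is a bounded set of Lipschitz functions.

- On bounded Hölder balls of exponent greater than $1/2$, model 2 is asymptotically equivalent to model 1 [Brown, Cai, Low and Zhang (2002)].
- On such balls of densities bounded away from zero, model 3 is asymptotically equivalent to $dY=\sqrt f\,dx+\frac12n^{-1/2}dW$ [Nussbaum (1996)].

Asymptotic equivalence preserves achievability and lower bounds as defined in Section 2. It remains to compare the drifts $f$ and $\sqrt f$.

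Suppose that we observe $dY=g\,dx+\varepsilon\,dW$. Here $g$ ranges over a bounded Lipschitz class with values in a compact subinterval of $(0,\infty)$. Let $\Gamma$ be the square or the square root.

Adding and subtracting independent noise gives two independent copies $Y'$ and $Y''$ with noise level $\sqrt2\varepsilon$. Local averages of $Y'$, clipped to the subinterval, give an estimate $\tilde g$ with $\|\tilde g-g\|_\infty=O_P((\log n/n)^{1/3})$ uniformly in $g$. Given $Y'$, the process

$$\Gamma(\tilde g)\,dx+\Gamma'(\tilde g)(dY''-\tilde g\,dx)$$

has drift $\Gamma(g)+O(\|\tilde g-g\|_\infty^2)$. Its noise level is known and at most $C\varepsilon$, and adding noise makes it exactly $C\varepsilon$. The error in the drift is $o_P(\varepsilon)$. The result is therefore within total variation distance $o(1)$ of white noise with drift $\Gamma(g)$, uniformly in $g$.

Thus each of the two drift models can simulate the other after $n$ is changed by a constant factor. Such a change does not affect the order of $r_n$, so Theorem 4.1 holds in all three models.
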